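# A RADEMACHER THEOREM FOR BOLZA PROBLEMS WITH LIPSCHITZ HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Generalized Problem of Bolza on a variable time interval, with an extended-valued and possibly nonconvex integrand whose Hamiltonian is finite and locally Lipschitz. We perturb it by a continuous drift and by a cost linear in the velocity, whose coefficient is Hölder continuous of a fixed order below one. For almost every perturbation, in the sense of prevalence, the Hamiltonian is differentiable at almost all times along every arc and costate of bounded variation that are linked by the Weierstrass condition. Under a growth condition and a normality condition, every local minimizer then satisfies Hamilton's equations with ordinary derivatives. One exceptional set serves for all endpoint costs. On a fixed interval, a calm state constraint whose boundary has measure zero adds only a singular measure. If the momentum gradient of the Hamiltonian is locally Lipschitz, a drift of any Hölder order below one suffices by itself. In that case we also obtain a necessary condition for the unperturbed problem that is strictly stronger than the Hamiltonian inclusion with its conservation law. Both Hölder ranges are sharp.

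**Key words.** Bolza problem, free time, Hamilton's equations, Euler-Lagrange inclusion, state constraints, prevalence, regularization by noise, nonsmooth analysis.

**AMS subject classifications.** 49K05, 49K15, 49J52, 60H50

## 1. Overview.

The Generalized Problem of Bolza asks for an interval $[a,b]$ and an absolutely continuous function, or *arc*, $x\colon[a,b]\to\mathbb R^n$ that

$$\text{(P)}\qquad \text{minimize}\quad l(a,x(a),b,x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt .$$

Infinite values of $l$ and $L$ encode endpoint constraints and differential inclusions. The Hamiltonian is

$$H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}.$$

For smooth data, minimizers are described by Hamilton's equations. For nonsmooth data these become inclusions, whose right sides are formed by taking limits of derivatives at nearby points and then a convex hull. Much of the theory has been an effort to make these sets smaller [5, 6, 13, 14, 16]. Loewen and Rockafellar [15] convexify only partially. By assuming as much regularity in $t$ as in $x$, they also obtain a conservation law for $H$.

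The sets can nevertheless be very large. For a generic potential of Lipschitz rank one, Clarke's gradient is the unit ball at every point [2], and the inclusion for the costate says only that $|\dot p|\le1$.

We show that both the limits and the convex hull can be omitted for almost every member of a natural family of problems. Given a *drift* $e$ and a *tilt* $q$, both functions of time, let $(\mathrm P^{e,q})$ be the problem with integrand

$$L^{e,q}(t,x,v)=L(t,x,v-e(t))-\langle q(t),v-e(t)\rangle .$$

Its Hamiltonian is $H(t,x,p+q(t))+\langle p,e(t)\rangle$.

The main results are Theorems 1.3 and 1.4. Section 2 draws a conclusion about (P) itself, and Section 3 treats state constraints. Sections 4 and 5 contain the proofs.

**1.1. Terminology.** We write $\widehat\partial$, $\partial$ and $\overline\partial$ for the regular, limiting and Clarke subdifferentials, and $\partial_pH$ for the subdifferential of the convex function $H(t,x,\cdot)$. The symbols $H_t,H_x,H_p$ always denote ordinary derivatives. Lebesgue measure is written $|A|$.

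All time intervals lie in $[0,1]$. The spaces of continuous and $\alpha$-Hölder maps $[0,1]\to\mathbb R^n$ are $C^0$ and $C^\alpha$. A Borel subset $\mathcal G$ of a Banach space is *prevalent* [12] if some compactly supported probability measure gives full mass to every translate of $\mathcal G$. Prevalent sets are dense, and in finite dimensions they are the sets of full measure.

Arcs are extended by constants outside their intervals. We put $\pi x=(a,x(a),b,x(b))$. An arc $\bar x$ on $[\bar a,\bar b]$, with $0<\bar a<\bar b<1$, is a *local minimizer* if its cost is finite and, for some $\rho>0$, is least among the arcs with

$$\operatorname{dist}(x,\bar x):=|a-\bar a|+|b-\bar b|+\|x-\bar x\|_\infty\le\rho .$$

A *Weierstrass pair* for $(e,q)$ consists of an arc $x$ and a function $p$ of bounded variation on the same interval, such that

$$\dot x(t)-e(t)\in\partial_pH\big(t,x(t),p(t)+q(t)\big)\quad\text{a.e.}\tag{1.1}$$

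**1.2. Hypotheses.** The functions $l$ and $L$ take values in $\mathbb R\cup\{+\infty\}$.

(H1) *$L$ is lower semicontinuous, and $H$ is finite and locally Lipschitz on $\mathbb R\times\mathbb R^n\times\mathbb R^n$.*

(H2) *For each bounded set of points $(t,x)$ there is $\kappa$ such that $|H_x|\le\kappa(1+|p|+|H|)$ almost everywhere over that set.*

Hypothesis (H1) is in force throughout. It does not require convexity of $L$ in $v$. Condition (H2) is a Hamiltonian form of the inequality in [15, (H4)], imposed here for all momenta. Both hold for a locally Lipschitz differential inclusion with nonempty compact values and a locally Lipschitz running cost.

We call a local minimizer $\bar x$ of $(\mathrm P^{e,q})$ *normal* if at least one of the following holds.

(N1) *Near $\pi\bar x$, the function $l$ is Lipschitz in one of its two state arguments, uniformly in its other arguments.*

(N2) *$L$ is bounded on bounded sets.*

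(N3) *The problem is calm: for some $K$, the pair $(\bar x,\pi\bar x)$ locally minimizes $l(c)+K|c-\pi x|+\int_a^bL^{e,q}(t,x,\dot x)\,dt$ over $(x,c)$.*

In (N1), $l$ may still impose constraints on the other three arguments.

**1.3. Theorem.** *Assume* (H1). *Let $0<\alpha<1$, and let $Z\subset\mathbb R^{1+2n}$ have measure zero. There is a prevalent set $\mathcal G\subset C^0\times C^\alpha$, depending only on $H$, $Z$ and $\alpha$, such that the following statements hold for each $(e,q)\in\mathcal G$.*

(i) *For every Weierstrass pair $(x,p)$ and almost every $t$, the point $(t,x(t),p(t)+q(t))$ lies outside $Z$, and $H$ is differentiable there.*

(ii) *Assume* (H2) *as well. For every lower semicontinuous $l$ and every normal local minimizer $\bar x$ of $(\mathrm P^{e,q})$, there is a Lipschitz function $p$ such that*

$$\dot{\bar x}=H_p(t,\bar x,p+q)+e,\qquad \dot p=-H_x(t,\bar x,p+q)\qquad\text{a.e. on }[\bar a,\bar b].\tag{1.2}$$

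*Moreover, the continuous function $h=H(t,\bar x,p+q)+\langle p,e\rangle$ satisfies*

$$\big(-h(\bar a),\,p(\bar a),\,h(\bar b),\,-p(\bar b)\big)\in\partial l(\pi\bar x).\tag{1.3}$$

When the maximizing velocity depends regularly on $(t,x,p)$, the tilt is unnecessary and the drift can be almost Lipschitz.

**1.4. Theorem.** *Assume* (H1), *and suppose that $H_p$ exists and is locally Lipschitz in $(t,x,p)$. Let $0<\beta<1$, and let $Z=Z_0\times\mathbb R^n$, where $Z_0\subset\mathbb R^{1+n}$ has measure zero. Then statements* (i) *and* (ii) *of Theorem 1.3 hold with $q=0$ for a prevalent set of drifts $e\in C^\beta$. In* (ii) *one also has*

$$\frac d{dt}H(t,\bar x,p)=H_t+\langle H_x,e\rangle\quad\text{a.e.}$$

This covers mechanical systems with Lipschitz metric and potential. It also covers control-affine systems with Lipschitz vector fields, a compact convex control set, and running cost $\frac12|u|^2+V(t,x)$ with $V$ Lipschitz.

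Statement (ii) does not follow from (i) and the known inclusions, since a generalized gradient can be large at a point of differentiability. Neither theorem makes any assertion about abnormal multipliers.

**1.5. Removal of the Convex Hulls.** Under (H1) the supremum defining $H$ is attained. Wherever $H_p$ exists it is the unique maximizer, so

$$L(t,x,H_p)=\langle p,H_p\rangle-H(t,x,p).\tag{1.4}$$

Thus (1.2) contains the Weierstrass condition. Also, the function $(x,v)\mapsto\langle p,v\rangle-H(t,x,p)$ lies below $L(t,\cdot,\cdot)$, with equality at $v=H_p$. Hence (1.2) gives the Euler-Lagrange inclusion without a convex hull:

$$(\dot p(t),p(t))\in\widehat\partial_{x,v}L^{e,q}(t,\bar x(t),\dot{\bar x}(t))\quad\text{a.e.}$$

The convex envelope of $L$ in $v$ has the same Hamiltonian as $L$. By (1.4), under (H2) and for $(e,q)\in\mathcal G$, every normal solution of the convexified problem solves $(\mathrm P^{e,q})$.

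For example, assume (H2) and (N2), and let $L$ dominate a superlinear function of $|v|$. Tonelli's theorem applies to the convexified problem. Therefore each $(e,q)\in\mathcal G$ makes all the point-to-point problems on subintervals of $(0,1)$ solvable at once, without convexity.

**1.6. Sharpness of the Time Regularity.** Take $n=1$ and a fixed interval, with $x(a)=x(b)=0$.

Let $L=|x|$ for $|v|\le1$ and $L=+\infty$ otherwise, so that $H=|p|-|x|$. Suppose $\|e\|_\infty<1$ and $q$ has Lipschitz constant below one. The cost of a feasible arc exceeds that of the zero arc by $\int(|x|+\dot qx)\,dt$. So zero is the unique minimizer, and $H$ is not differentiable at any point with $x=0$. Since $(0,-q)$ is a Weierstrass pair, Theorem 1.3 fails on an open set when $\alpha=1$.

Next let $L=\frac12v^2+|x|$ and $q=0$, and let $e$ have Lipschitz constant below one. The excess cost is $\int(\frac12\dot x^2+|x|+\dot ex)\,dt$, so the minimizer again stays on the kink. Here $(0,-e)$ is a Weierstrass pair, and Theorem 1.4 fails on an open set when $\beta=1$.

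Finally, the example $H=-|x|$ shows that the drift cannot be omitted from Theorem 1.3.

The Lipschitz time dependence used in [15] is therefore the threshold in the Hölder scale. At that level, nonsmoothness along minimizers can persist under all small perturbations. Below it, such behaviour is exceptional.

**1.7. Earlier Work.** There is no counterpart in static optimization, where the minimizer of $|x|-qx$ stays at the kink for all $|q|<1$. In control theory, generic properties of singular trajectories are known for smooth control-affine systems [4]. Generic existence without convexity is known when the whole integrand may be perturbed [19]. Maximum principles have been proved for rough forcing with differentiable coefficients [8], and for adapted controls of diffusions with irregular drift [1].

The closest predecessor of our method is Davie's work [7]. He used chaining to show that all Lipschitz perturbations, of a given rank, of a Brownian path spend uniformly little time in a small open set. The theory was developed in [3], put in terms of prevalence in [9], and extended to smoother noise, with Hölder vector fields, in [10]. Lemma 4.1, Corollary 4.2 and Lemma 4.6 adapt Davie's idea. The passage to necessary conditions through mollified problems goes back to Warga [18].

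Those estimates need noise that is rougher than the rest of the motion. In (1.1) the state receives only a small $C^1$ displacement, while the term $\partial_pH$ is discontinuous and of order one. The new step is in Propositions 4.3 and 4.4: convexity of $H$ in $p$ converts the roughness of the tilt into fractional smoothness of that term, uniformly over all bounded families of Weierstrass pairs.

## 2. The Unperturbed Problem.

Letting the drift vanish in Theorem 1.4 gives information about (P).

**2.1. Theorem.** *Assume* (H1)–(H2), *with $H_p$ locally Lipschitz and $l$ lower semicontinuous. Let $\bar x$ be a normal local minimizer of* (P). *Then there is a Lipschitz function $p$ such that $\dot{\bar x}=H_p(t,\bar x,p)$ and* (1.3) *holds for $h=H(t,\bar x,p)$.*

*Moreover, $(\bar x,p)$ is the uniform limit of Lipschitz pairs $(x_k,p_k)$ on intervals $[a_k,b_k]\to[\bar a,\bar b]$, along which $H$ is differentiable at almost all times and*

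$$\|\dot x_k-H_p(\cdot,x_k,p_k)\|_\infty+\|\dot p_k+H_x(\cdot,x_k,p_k)\|_\infty\to0.\tag{2.1}$$

**2.2. Conservation of the Hamiltonian.** Put $h_k=H(t,x_k,p_k)$. The ordinary chain rule and (2.1) give

$$(\dot h_k,-\dot p_k,\dot x_k)=\nabla H(t,x_k,p_k)+o(1).$$

In the limit, $(\dot h,-\dot p,\dot{\bar x})\in\overline\partial H(t,\bar x,p)$ almost everywhere. Since $H_p$ is continuous, this is the Hamiltonian form of [15, Theorem 1.4(a)]. We have obtained it without the Erdmann transform.

**2.3. Example.** The converse implication fails. Let $V\colon\mathbb R\to\mathbb R$ be Lipschitz with $V'=\pm1$ almost everywhere, each value being taken on a set of positive measure in every interval. Then $\overline\partial V\equiv[-1,1]$. Consider

$$H=\tfrac12|p|^2+V(x_1)-V(x_2),\qquad \bar x(t)=(t,t),$$

with fixed endpoints. The only possible costate is $p=(1,1)$. Together with $h=1$, it satisfies all the normal conditions of [15].

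Along pairs obeying (2.1), however, the derivative of $\frac12p_1^2+V(x_1)$ tends to zero. Its limit $\frac12+V(t)$ is not constant on any interval. Thus Theorem 2.1 excludes $\bar x$.

## 3. Problems with State Constraints.

Fix $[a,b]\subset(0,1)$. In this section $l$ depends only on $\pi x=(x(a),x(b))$. Add the constraint $(t,x(t))\in S$, where $S\subset\mathbb R^{1+n}$ is closed and its boundary has measure zero. Write $\delta_S$ for the distance to $S$ and $\overline N_S$ for Clarke's normal cone.

A feasible arc $\bar x$ of finite cost is a *calm minimizer* if, for some $K$, the pair $(\bar x,\pi\bar x)$ locally minimizes

$$l(c)+K|c-\pi x|+K\max_t\delta_S(t,x(t))+\int_a^bL^{e,q}(t,x,\dot x)\,dt .$$

A vector measure is *$\overline N_S(t,\bar x(t))$-valued* if it has a density in that cone with respect to some nonnegative measure.

**3.1. Theorem.** *Assume* (H1)–(H2), *with $l$ lower semicontinuous. Let $(e,q)$ be any perturbation supplied by Theorem 1.3 or Theorem 1.4 for $Z=(\operatorname{bdy}S)\times\mathbb R^n$. Every calm minimizer $\bar x$ admits a function $p$ of bounded variation and an $\overline N_S(t,\bar x(t))$-valued measure $(\nu_0,\nu)$ such that*

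$$\dot{\bar x}=H_p(t,\bar x,p+q)+e\quad\text{a.e.},\qquad dp=-H_x(t,\bar x,p+q)\,dt+d\nu,$$

*and $(p(a),-p(b))\in\partial l(\pi\bar x)$. The set of times at which $(t,\bar x(t))\in\operatorname{bdy}S$ has measure zero, so $(\nu_0,\nu)$ is singular.*

## 4. Occupation Estimates.

For $0<\gamma\le1$, let $Y_\gamma(R)$ consist of the measurable functions $y\colon[0,1]\to[-R,R]$ with

$$\int_0^{1-\tau}|y(t+\tau)-y(t)|\,dt\le R\tau^\gamma\qquad(0<\tau<1).$$

Thus $Y_1(R)$ contains the functions whose size and variation are at most $R$. For $1<\gamma\le2$, let $Y_\gamma(R)$ consist of the arcs with $|y|\le R$ and $\dot y\in Y_{\gamma-1}(R)$.

Fix a dimension $d$ and exponents $0<\eta_i<\gamma_i\le2$, for $1\le i\le d$. Put $\mathcal Y(R)=\prod_iY_{\gamma_i}(R)$, and choose $\varepsilon>0$ with

$$(1-4\varepsilon)\gamma_i\ge\eta_i+2\varepsilon\quad\text{for all } i .$$

**Finite Approximations.** Divide $[0,1]$ into $m\ge2$ equal intervals. If $\gamma\le1$, replacing $y\in Y_\gamma(R)$ by its averages on these intervals causes an $L^1$ error of at most

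$$2m\int_0^{1/m}R\tau^\gamma\,d\tau\le2Rm^{-\gamma}.$$

If $\gamma>1$, this estimate for $\dot y$ gives the same bound for the piecewise linear interpolant of $y$.

Round the averages or nodal values to multiples of $m^{-2}$. There are at most $\exp(Cm\log m)$ outcomes. Taking $m=\lceil2^{(1-4\varepsilon)j}\rceil$, we obtain uniformly bounded finite sets $\mathcal N_j$ such that each $y\in\mathcal Y(R)$ has an approximant $y^j\in\mathcal N_j$, with

$$\|y_i-y_i^j\|_1\le C2^{-(\eta_i+2\varepsilon)j},\qquad \log\#\mathcal N_j\le C2^{(1-3\varepsilon)j}.\tag{4.1}$$

**The Random Perturbation.** Choose a smooth function $\varphi$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Let the $\xi^i_{jk}$ be independent and uniformly distributed on $[-1,1]$, and set

$$W_i(t)=\sum_{j\ge1}\sum_{k=0}^{2^j-1}2^{-\eta_ij}\,\xi^i_{jk}\,\varphi(2^jt-k).$$

The terms of level $j$ have a sum of Hölder norm $O(2^{(\theta-\eta_i)j})$ at order $\theta\le2$. For $\theta<\eta_i$, the series therefore converges in that norm, uniformly in the coefficients. It follows that the law of $W_i$ has compact support in the corresponding space.

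Let $Q_j=\prod_i[-2^{-\eta_ij},2^{-\eta_ij}]$, and define

$$A_j(f)=\int_0^1\sup_{z\in\mathbb R^d}\frac1{|Q_j|}\int_{z+Q_j}f(t,u)\,du\;dt .$$

**4.1. Lemma.** *For each $R$ there is $C$ with the following property. Let $j\ge1$, and let $f\colon[0,1]\times\mathbb R^d\to[0,1]$ be Borel and lower semicontinuous in its second argument. Outside an event of probability at most $C\exp(-\frac122^{(1-2\varepsilon)j})$,*

$$\int_0^1f(t,y(t)+W(t))\,dt\le A_j(f)+C2^{-\varepsilon j}\qquad\text{for all }y\in\mathcal Y(R).$$

*Proof.* Denote the integral by $F(y)$. Fix deterministic functions $y,y'$, a level $j$, and a parity. Condition on all coefficients except the $\xi^i_{jk}$ with $k$ of that parity.

On each corresponding interval $I_k=[k2^{-j},(k+1)2^{-j}]$, the function $W$ is now a known function plus a constant vector uniformly distributed in $Q_j$. These vectors are independent. Hence so are the $2^{j-1}$ variables

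$$X_k=\int_{I_k}\big[f(t,y+W)-f(t,y'+W)\big]\,dt,$$

and $|X_k|\le2^{-j}$. Comparing averages over two translates of $Q_j$ bounds the conditional mean of $X_k$ by $\int_{I_k}\sum_i2^{\eta_ij}|y_i-y_i'|\,dt$.

Hoeffding's inequality [11] states that a sum of independent variables, with ranges of lengths $\lambda_k$, exceeds its mean by more than $u$ with probability at most $\exp(-2u^2/\sum\lambda_k^2)$. Applying it to both parities gives

$$\mathbb P\Big\{F(y)-F(y')>\sum_i2^{\eta_ij}\|y_i-y_i'\|_1+2u\Big\}\le2\exp(-2^ju^2).\tag{4.2}$$

The same argument gives

$$\mathbb P\{F(y)>A_j(f)+2u\}\le2\exp(-2^ju^2).\tag{4.3}$$

Use (4.3), with $u=2^{-\varepsilon j}$, for every member of $\mathcal N_j$. At each level $k\ge j$ use (4.2), with $u=2^{-\varepsilon k}$, for every pair in $\mathcal N_{k+1}\times\mathcal N_k$. By (4.1), the union of these events has probability at most

$$\sum_{k\ge j}4\exp\big(C2^{(1-3\varepsilon)k}-2^{(1-2\varepsilon)k}\big)\le C'\exp\big(-\tfrac122^{(1-2\varepsilon)j}\big).$$

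Outside this union, every $y\in\mathcal Y(R)$ satisfies

$$F(y^j)\le A_j(f)+2^{1-\varepsilon j},\qquad F(y^{k+1})-F(y^k)\le C2^{-\varepsilon k}\quad(k\ge j).$$

The errors in (4.1) are summable, so $y^k\to y$ almost everywhere. Fatou's lemma gives $F(y)\le\liminf F(y^k)$, and the result follows. □

Given open sets $U_j\subset\mathbb R\times\mathbb R^d$ and a continuous function $w$, put

$$\theta_j(R,w)=\sup_{y\in\mathcal Y(R)}\big|\{t\in[0,1]:(t,y(t)+w(t))\in U_j\}\big| .$$

By Fatou's lemma, $\theta_j(R,\cdot)$ is lower semicontinuous in the uniform norm.

**4.2. Corollary.** *Suppose $|U_j|\le2^{-j}|Q_j|$. For each continuous $w_0$, almost surely $\theta_j(R,w_0+W)\to0$ for every $R$.*

*Proof.* Take $f(t,z)=\mathbf 1_{U_j}(t,z+w_0(t))$, for which $A_j(f)\le2^{-j}$. Apply Lemma 4.1 and the Borel–Cantelli lemma for each integer $R$. □

**Regularity of the Velocity.** Let $u_1,\dots,u_n$ be the coordinate vectors, and set

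$$\Delta_s(t,x,p)=\sum_i\big[H(t,x,p+su_i)+H(t,x,p-su_i)-2H(t,x,p)\big].$$

By convexity, $\Delta_s$ is nonnegative and nondecreasing in $s$. In the next two propositions we take $d=n$, $\gamma_i=1$ and $\eta_i=\eta=(1+\alpha)/2$, with a corresponding $\varepsilon$. Note that $\varepsilon<1-\alpha$.

**4.3. Proposition.** *For each continuous $q_0$, the function $q=q_0+W$ almost surely has the following property. For every $R$ there is $C$ such that*

$$\int_0^1\Delta_s(t,x(t),p(t)+q(t))\,dt\le Cs^{1+\varepsilon}\qquad\text{for all }x,p\in Y_1(R)^n,\ 0<s\le1.\tag{4.4}$$

*Proof.* Fix an integer $R$. Choose a deterministic $R'$ with $|p+W|<R'$ for all $p\in Y_1(R)^n$. Let $\Lambda>0$ be a Lipschitz constant for $H$ on a ball containing all arguments used below.

Put $s_j=2^{-(\eta+\varepsilon)j}$. For $x'\in\mathcal N_j$, define

$$f(t,z)=\frac{\Delta_{s_j}(t,x'(t),z+q_0(t))}{2n\Lambda s_j}\quad\text{if }|z|<R',$$

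and $f=0$ otherwise. This function meets the requirements of Lemma 4.1.

For a $\Lambda$-Lipschitz function $\psi$ of one variable, cancellation gives

$$\int_I[\psi(z+s)+\psi(z-s)-2\psi(z)]\,dz\le2\Lambda s^2$$

on every interval $I$. Applying this in each coordinate yields $A_j(f)\le s_j2^{\eta j}=2^{-\varepsilon j}$.

By (4.1), the failure probabilities in Lemma 4.1 remain summable after multiplication by $\#\mathcal N_j$. Hence almost surely, for all large $j$,

$$\int_0^1\Delta_{s_j}(t,x',p+q)\,dt\le Cs_j2^{-\varepsilon j}\qquad\text{for all }x'\in\mathcal N_j,\ p\in Y_1(R)^n .$$

Now $\Delta_s$ is $4n\Lambda$-Lipschitz in $x$, and $\|x-x^j\|_1\le Cs_j2^{-\varepsilon j}$. The estimate therefore extends to all $x\in Y_1(R)^n$. Since $2^{-\varepsilon j}\le s_j^\varepsilon$, monotonicity in $s$ gives (4.4). □

We shall need uniformity under smoothing. Let $\chi_r$ be a standard even mollifier in $(x,p)$, supported in the ball of radius $r\le1$. Put

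$$H^r=H*\chi_r+\tfrac r2|p|^2,\qquad H^0=H .$$

An *$r$-pair of size $R$* is a pair satisfying (1.1) with $H^r$ in place of $H$, for which $|x|$, $|p|$ and the variation of $p$ are at most $R$.

**4.4. Proposition.** *Let $e\in C^0$, and let $q\in C^\alpha$ have property* (4.4). *Set $\gamma=\alpha\varepsilon$. For each $R$ there is $R'$ such that, for all $r\in[0,1]$ and all $r$-pairs of size $R$, the function*

$$y(t)=x(t)-\int_0^te\qquad(a\le t\le b),$$

*extended by constants, belongs to $Y_{1+\gamma}(R')^n$.*

*Proof.* All constants below are uniform over the pairs considered. The velocity $v=\dot y$ is bounded, so $x$ is Lipschitz. Put $P=p+q$.

The second difference of $H^r$ is $\Delta_s*\chi_r+nrs^2$. Let $D_s(t)$ be its value at $(t,x(t),P(t))$. Applying (4.4) to translates of $(x,p)$ gives

$$\int_a^bD_s(t)\,dt\le Cs^{1+\varepsilon}.$$

It suffices to consider small increments $\tau$. Take $s=K\tau^\alpha\le1$, with $K$ so large that $|q(t+\tau)-q(t)|_1\le s/4$. Here $|\cdot|_1$ is the sum norm. The variation bound gives $|p(t+\tau)-p(t)|_1\le s/4$ outside a set of measure at most $C\tau/s$.

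Consider a remaining time $t$ such that $t$ and $t+\tau$ lie in $[a,b]$ and satisfy the defining inclusion. The function

$$g(u)=H^r(t,x(t),P(t)+u)-H^r(t,x(t),P(t))-\langle v(t),u\rangle$$

is convex and nonnegative. Its values at the points $\pm su_i$ sum to $D_s(t)$. Hence $g(u)\le D_s(t)$ whenever $|u|_1\le s$.

Put $u_0=P(t+\tau)-P(t)$, so that $|u_0|_1\le s/2$. Use the subgradient inequality at time $t+\tau$ and the Lipschitz continuity of $H^r$ in $(t,x)$. For $|u|_1\le s/2$ this gives

$$\langle v(t+\tau)-v(t),u\rangle\le g(u_0+u)-g(u_0)+C\tau\le D_s(t)+C\tau .$$

Thus $|v(t+\tau)-v(t)|\le C(D_s(t)+\tau)/s$. On the excluded set, and near $a$ and $b$, we use the boundedness of $v$. Altogether,

$$\int_0^{1-\tau}|v(t+\tau)-v(t)|\,dt\le C\big(s^\varepsilon+\tau/s+\tau\big)\le C\tau^{\gamma}.\qquad\square$$

**Regular Perturbations.** Call $(e,q)$ *regular* if there are open sets $U_j\supset Z$ in $\mathbb R^{1+2n}$ with two properties.

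(R1) $H$ is differentiable at every point outside $U_j$, and the restriction of $\nabla H$ to the complement of $U_j$ is continuous.

(R2) For each $R$ there are numbers $\theta_j\to0$ such that

$$\big|\{t\in[a,b]:(t,\,x(t)+z_1,\,p(t)+q(t)+z_2)\in U_j\}\big|\le\theta_j$$

for all $r\in[0,1]$, all $r$-pairs of size $R$, and all $|(z_1,z_2)|\le1$.

**4.5. Theorem.** *In the setting of Theorem 1.3, a prevalent set of pairs in $C^0\times C^\alpha$ is regular. In the setting of Theorem 1.4, $(e,0)$ is regular for a prevalent set of $e\in C^\beta$.*

*Proof.* For the first assertion take $d=2n$, with $\gamma$ as in Proposition 4.4. In the first $n$ coordinates use $(\eta_i,\gamma_i)=(1+\gamma/2,\,1+\gamma)$. In the last $n$ use $((1+\alpha)/2,\,1)$. Write $W=(W^x,W^p)$.

The theorems of Rademacher and Lusin provide open sets $U_j\supset Z$ that satisfy (R1) and $|U_j|\le2^{-j}|Q_j|$. Let $\mathcal G$ consist of those $(e,q)$ for which $q$ has property (4.4) and

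$$\theta_j\Big(R,\big(\textstyle\int_0^{\,\cdot}e,\;q\big)\Big)\to0\quad\text{for every }R.$$

This set is Borel, because (4.4) is a closed condition for fixed $R$ and $C$, and each $\theta_j(R,\cdot)$ is lower semicontinuous. By Proposition 4.4, its members are regular.

The law of $(\dot W^x,W^p)$ has compact support in $C^0\times C^\alpha$. For every $(e_0,q_0)$, Proposition 4.3 and Corollary 4.2 show that $(e_0+\dot W^x,q_0+W^p)\in\mathcal G$ almost surely. The constant $W^x(0)$ lost in integration is absorbed by increasing $R$. Thus $\mathcal G$ is prevalent.

Now suppose that $H_p$ is locally Lipschitz. Locally, $H(\cdot,\cdot,p)-H(\cdot,\cdot,p')$ then has Lipschitz constant $O(|p-p'|)$. Suppose $H(\cdot,\cdot,p')$ is differentiable at $(t,x)$ for every rational $p'$. It follows that this holds for every $p$, with a gradient locally Lipschitz in $p$. Continuity of $H_p$ gives joint differentiability.

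Apply the theorems of Rademacher and Lusin to these countably many functions. We obtain (R1) with $U_j=U_j'\times\mathbb R^n$, where $U_j'\supset Z_0$ is open and has arbitrarily small measure.

For $q=0$, the velocities $H^r_p(t,x,p)$ of the $r$-pairs of size $R$ have uniformly bounded variation. Hence $x-\int_0^{\,\cdot}e$, extended by constants, lies in a fixed class $Y_2(R')^n$. Apply Corollary 4.2 to the sets $U_j'$, with $d=n$, $\gamma_i=2$ and $1+\beta<\eta_i<2$. The law of $\dot W$ has compact support in $C^\beta$, and prevalence follows as before. □

**4.6. Lemma.** *Let $(e,q)$ be regular. Let $(x_i,p_i)$ be $r_i$-pairs of a common size, where $r_i\downarrow0$. Suppose their intervals converge to $[a,b]$ and $(x_i,p_i)\to(x,p)$ pointwise on $(a,b)$. Then $H$ is differentiable at $(t,x,p+q)$ for almost every $t$, and*

$$\nabla_{x,p}H^{r_i}(t,x_i,p_i+q)\to\nabla_{x,p}H(t,x,p+q)\quad\text{in }L^1_{\rm loc}(a,b).$$

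*Proof.* Since $U_j$ is open, Fatou's lemma shows that the limit curve spends time at most $\theta_j$ in $U_j$. This proves the first claim.

Work in a compact region containing unit neighbourhoods of all the curves. Extend $\nabla_{x,p}H$ from the complement of $U_j$ to a continuous function $G_j$ on this region, bounded independently of $j$.

By (R2) and Fubini's theorem, $(\nabla_{x,p}H-G_j)*\chi_{r_i}$ has $L^1$ norm at most $C\theta_j$ along the $i$th curve. The same bound holds for $\nabla_{x,p}H-G_j$ along the limit curve. For fixed $j$, the values of $G_j*\chi_{r_i}$ along the $i$th curve converge boundedly to those of $G_j$ along the limit. The quadratic term in $H^{r_i}$ contributes $O(r_i)$. Let $i\to\infty$ and then $j\to\infty$. □

## 5. Proofs of the Necessary Conditions.

Statement (i) of Theorems 1.3 and 1.4 follows from Theorem 4.5, by taking $r=0$ and $z_1=z_2=0$ in (R2).

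For the remaining statements, assume (H2) and let $(e,q)$ be regular. Let $\bar x$ be a normal local minimizer, with cost $\bar J$, and put $\bar c=\pi\bar x$. Choose $\rho\le1$ so small that optimality and the relevant normality condition hold within distance $\rho$. We also require that the competing intervals lie in $(0,1)$ and have length at least $\rho$.

**Smooth Approximations.** Let $B$ be a closed ball containing all points within distance $2$ of the range of $\bar x$, and put $D=[0,1]\times B$. Given $M$, choose a finite convex nondecreasing function $\Theta$ such that, on $D$,

$$\Theta(|p|)\le H\quad\text{for }|p|\le M+1,\qquad \Theta(|p|)\ge H\quad\text{for }|p|\ge M+2 .$$

One choice is $\Theta(s)=\max_{D\times\{|p|\le s\}}H-K+K(s-M-1)_+$, with $K$ large.

Let $\widetilde H=\max\{H,\Theta(|p|)\}$, smooth it as in Section 4, and let $L_r$ be the conjugate of $\widetilde H^r$. Then $\widetilde H^r=H^r$ for $|p|\le M$ and $x$ near the range of $\bar x$.

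For $r>0$, the function $\widetilde H^r$ is finite, smooth in $(x,p)$, and strongly convex in $p$. Hence $L_r$ is continuous, is convex and superlinear in $v$, and has continuous derivatives in $(x,v)$. Since $\widetilde H$ is independent of $x$ for large $|p|$, we have

$$|\nabla_xL_r|\le K_M,\qquad L_r\le L+K_Mr .\tag{5.1}$$

The second inequality uses $\widetilde H^r\ge\widetilde H-K_Mr$, which follows from Lipschitz continuity in $x$ and Jensen's inequality in $p$.

For parameters $N,\Gamma>0$, minimize

$$\Phi_r(x,c)=l(c)+N\sqrt{|c-\pi x|^2+r^2}+\Gamma|c-\bar c|^2+\int_a^b\big[L_r^{e,q}(t,x,\dot x)+\Gamma|x-\bar x|^2\big]\,dt$$

subject to $\operatorname{dist}(x,\bar x)\le\rho$ and $|c-\bar c|\le\rho$. The direct method gives a minimizer $(x_r,c_r)$. Comparison with $(\bar x,\bar c)$ shows that

$$\min\Phi_r\le\bar J+(N+K_M)r.\tag{5.2}$$

**Uniform Bounds.** Suppose only that $\min\Phi_r\le\bar J+1$. For $\sigma\ge0$ and $M\ge\sigma+\|q\|_\infty$, conjugacy gives $L_r^{e,q}\ge\sigma|v|-C_\sigma$. Also, $l$ is bounded below near $\bar c$. Consequently, for $\sigma>0$ and measurable $A$,

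$$\int_A|\dot x_r|\le\frac{C+C_\sigma|A|}{\sigma},\qquad N|c_r-\pi x_r|+\Gamma|c_r-\bar c|^2+\Gamma\!\int_{a_r}^{b_r}|x_r-\bar x|^2\le C.\tag{5.3}$$

The constants are independent of $N,\Gamma,M,r$.

Choose $\sigma$ so that $C/\sigma$ is small compared with $\rho$. The first estimate then makes the oscillation of $x_r-\bar x$ less than $\rho/8$ on all intervals of some fixed length. By the second, we can fix $\Gamma$ so that

$$\operatorname{dist}(x_r,\bar x)\le\rho/2,\qquad |c_r-\bar c|\le\rho/2$$

for all sufficiently large $N$ and $M$. The localization constraints are thus inactive.

**The Approximate Extremals.** Use variations with arbitrary initial value and with bounded derivative supported where $|\dot x_r|\le k$, and then let $k\to\infty$. The first bound in (5.1) justifies differentiation under the integral sign. We obtain a Lipschitz function $p_r$ with

$$\dot x_r=\widetilde H^r_p(t,x_r,p_r+q)+e,\qquad \dot p_r=-\widetilde H^r_x(t,x_r,p_r+q)+2\Gamma(x_r-\bar x),\tag{5.4}$$

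together with the state components of the endpoint condition below.

In particular, $x_r$ is $C^1$. Varying the endtimes along a $C^1$ extension of $x_r$ supplies the time components. With

$$h_r=\widetilde H^r(t,x_r,p_r+q)+\langle p_r,e\rangle-\Gamma|x_r-\bar x|^2,$$

the full endpoint condition is

$$g_r:=\big(-h_r(a_r),p_r(a_r),h_r(b_r),-p_r(b_r)\big)=\frac{N(\pi x_r-c_r)}{\sqrt{|\pi x_r-c_r|^2+r^2}} .\tag{5.5}$$

Minimality in $c$ gives $g_r-2\Gamma(c_r-\bar c)\in\widehat\partial l(c_r)$.

Convexity implies $H\ge-C(1+|p|)$ on $D$, so (H2) gives $|H_x|\le\kappa H+C(1+|p|)$. This inequality survives smoothing, with a larger $C$. Convexity also gives $H^r(t,x,p)\le H^r(t,x,0)+\langle p,H_p^r\rangle$. Hence, as long as $|p_r+q|<M$,

$$|\dot p_r|\le C(1+|p_r|)(1+|\dot x_r|).$$

Now $|p_r(a_r)|\le N$, and $\int|\dot x_r|$ is bounded by (5.3). Gronwall's lemma gives $1+|p_r|\le C_1(1+N)$ up to the first time at which $|p_r+q|=M$. Here $C_1$ is independent of $N,M,r$.

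Choose $M>C_1(1+N)+\|q\|_\infty$. Then no such time occurs, and (5.4) holds with $H^r$ throughout. Gronwall's lemma in both directions also gives

$$1+\max|p_r|\le C_1(1+\min|p_r|).\tag{5.6}$$

**Passage to the Limit.** The pairs $(x_r,p_r)$ are equi-Lipschitz $r$-pairs of a common size. Along a sequence $r\downarrow0$ they converge uniformly to some $(x,p)$, their intervals converge, and $(c_r,g_r)\to(c,g)$. Lemma 4.6 shows that their derivatives converge boundedly in measure, and that

$$\dot x=H_p(t,x,p+q)+e,\qquad\dot p=-H_x(t,x,p+q)+2\Gamma(x-\bar x)\quad\text{a.e.}\tag{5.7}$$

Comparing $\Phi_r(x_r,c_r)$ with $\Phi_r(x_r,c)$, and using lower semicontinuity, gives $l(c_r)\to l(c)$. Therefore

$$g-2\Gamma(c-\bar c)\in\partial l(c),\qquad |g|=N\ \text{ if }c\ne\pi x.\tag{5.8}$$

Next,

$$L_r(t,x_r,\dot x_r-e)=\langle p_r+q,\dot x_r-e\rangle-H^r(t,x_r,p_r+q).$$

By (1.4) and (5.7), this converges boundedly in measure to $L(t,x,\dot x-e)$. This is why convexity of $L$ is not needed. From (5.2) we obtain

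$$l(c)+N|c-\pi x|+\Gamma|c-\bar c|^2+\int_a^b\big[L^{e,q}(t,x,\dot x)+\Gamma|x-\bar x|^2\big]\,dt\le\bar J .\tag{5.9}$$

**Proof of Theorems 1.3 and 1.4.** We claim that $c=\pi x$ when $N$ is large.

Under (N1), inclusion (5.8) bounds $p(a)$ or $p(b)$ independently of $N$.

Under (N2), the length bound in (5.3) supplies a time at which (5.7) holds and $|\dot x|$ is bounded independently of $N$. At that time $p+q$ is a subgradient of the convex envelope of $L(t,x,\cdot)$ at $\dot x-e$. This envelope is bounded on bounded sets, so $p$ is bounded there.

In either case, (5.6) bounds $p$, and hence $g$, independently of $N$. The claim follows from (5.8). Under (N3), it follows from (5.9) as soon as $N$ exceeds the calmness constant.

Local optimality and (5.9) now force $c=\bar c$ and $x=\bar x$. Thus (5.7) and (5.8) become (1.2) and (1.3). The additional identity in Theorem 1.4 follows from the chain rule. □

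**Proof of Theorem 2.1.** Let $\bar J$ now be the cost of $\bar x$ in (P). Since prevalent sets are dense, there are regular perturbations $(e_k,0)$ with $\|e_k\|_\infty\to0$.

The choices of $\Gamma,N,M$ above depend on the drift only through a bound for its norm, so we fix them for all $k$. By (5.1), the competitor $\big(\bar x+\int_{\bar a}^{\,\cdot}e_k,\ \bar c\big)$ replaces (5.2) by

$$\min\Phi_r\le\bar J+C'(r+\|e_k\|_\infty).$$

For large $k$, the construction therefore yields equi-Lipschitz pairs $(x_k,p_k)$ and points $c_k$ satisfying (5.7)–(5.9), with $\bar J+o(1)$ on the right of (5.9). Under (N1) or (N2) we again have $c_k=\pi x_k$.

Pass to a uniform limit $(x,p,c)$. Since $H_p$ is continuous, $\dot x=H_p(t,x,p)$, and the integrals converge by (1.4). So (5.9) holds in the limit, with $e=q=0$.

Optimality, or calmness under (N3), gives $x=\bar x$ and $c=\bar c$. The inequalities (5.9) and lower semicontinuity then give $l(c_k)\to l(\bar c)$, so (5.8) yields (1.3). Finally, the forcing terms $e_k$ and $2\Gamma(x_k-\bar x)$ tend uniformly to zero. This is (2.1). □

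**Proof of Theorem 3.1.** Keep the interval fixed, and omit the time components from $c$ and $g$. Let $\delta^r$ be the mollification of $\delta_S$ in $(t,x)$ at scale $r$. Add $NT_r(x)$ to $\Phi_r$, where

$$T_r(x)=r\log\Big(\frac1{b-a}\int_a^b\exp\big(\delta^r(t,x(t))/r\big)\,dt\Big).$$

We have $T_r\ge0$ and $T_r(\bar x)\le r$. If $x_r\to x$ uniformly, then $\liminf T_r(x_r)\ge\max_t\delta_S(t,x(t))$. Thus (5.2) acquires only a further term $Nr$, and (5.3) is unchanged.

The costate equation in (5.4) acquires the term $m_r(t)\nabla_x\delta^r(t,x_r)$, where $m_r\ge0$ and $\int m_r=N$. Gronwall's lemma now gives $1+|p_r|\le C_1(1+2N)$, and we choose $M$ accordingly. The $x_r$ are equi-Lipschitz, and the $p_r$ have uniformly bounded variation.

Helly's theorem provides a pointwise limit, to which Lemma 4.6 applies. We obtain (5.9) with $N\max_t\delta_S(t,x(t))$ added on the left. For $N$ larger than the calmness constant, this forces $x=\bar x$ and $c=\bar c$. The state equation and the transversality condition follow as before.

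Along a subsequence, the measures $m_r\,dt$ and $m_r\nabla\delta^r(t,x_r)\,dt$ converge weakly$^*$ to $\mu$ and $(\nu_0,\nu)$. This gives $dp=-H_x\,dt+d\nu$.

Let $\delta_S^\circ$ be Clarke's directional derivative, the support function of $\overline\partial\delta_S$. Its upper semicontinuity gives

$$\int\langle\psi,d(\nu_0,\nu)\rangle\le\int\delta_S^\circ\big((t,\bar x(t));\psi(t)\big)\,d\mu$$

for every continuous $\psi$. Hence the density of $(\nu_0,\nu)$ with respect to $\mu$ lies in $\overline\partial\delta_S(t,\bar x(t))\subset\overline N_S(t,\bar x(t))$; compare [17, Chapter 9].

This density vanishes when $(t,\bar x(t))$ is interior to $S$. Since $(\bar x,p)$ is a Weierstrass pair, statement (i) shows that the remaining times form a null set. □
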